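# An asymptotic upper bound theorem for maximal efficient faces of multiple objective linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear minimization problem with a fixed number $k$ of objectives, each bounded below, whose objective set $Y$ has $n$ efficient extreme points. For every $d$ with $1\le d<k$, the largest possible number of $d$-dimensional maximal efficient faces of $Y$ is determined asymptotically as $n\to\infty$. It has order $n^{\lceil d/2\rceil}$, whatever the value of $k$. For odd $d$ the leading constant is also independent of $k$. For even $d$ it contains as a factor the number of facets of a cyclic polytope with $k$ vertices; for $d=2$ the maximum is $\lfloor k^2/4\rfloor n+O(1)$. When the efficient set of $Y$ has dimension at most $d$, bounds are also given on its face numbers and on the number of inequalities describing $Y+\mathbb R^k_+$, with best possible coefficients of $n^{\lceil d/2\rceil}$. No nondegeneracy assumption is made.

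*Keywords:* Multiple criteria linear programming; Objective space analysis; Maximal efficient faces; Upper Bound Theorem

## 1. Introduction

Methods for computing the efficient set of the multiple objective linear program

$$\text{(MOLP)}\qquad \text{Minimize } Cx\quad\text{subject to } x\in X,$$

where $X$ is a nonempty polyhedron and $C$ has $k$ rows, commonly report that set as a list of maximal efficient faces [1,5]. Dauer and Gallagher [4] showed that these faces correspond bijectively to the maximal efficient faces of $Y:=C[X]$. They worked with the polyhedron $\tilde Y:=Y+\mathbb R^k_+$, which has the same efficient faces as $Y$. From an irredundant system $Hy\ge g$ for $\tilde Y$, their algorithm finds every maximal efficient face of dimension $k-1$ or $k-2$. They exhibited one of lower dimension and cautioned that generating such faces might be too expensive. This raises a question that precedes any algorithm: how many maximal efficient faces of a given dimension can there be?

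Throughout, every objective is assumed to be bounded below on $X$, dimensions are measured in objective space, and $n$ is the number of efficient extreme points of $Y$. Constants in $O(\cdot)$ depend only on $k$.

The best earlier estimate known to us comes from McMullen's Upper Bound Theorem [13]. The projective closure of $\tilde Y$ is a $k$-polytope with $n+k$ vertices (see [3]). Hence $\tilde Y$ has $O(n^{\min\{d+1,\lfloor k/2\rfloor\}})$ faces of dimension $d$, and $H$ has $O(n^{\lfloor k/2\rfloor})$ rows. Estimates of this kind enter the analysis of objective-space algorithms [2]. Eppstein and Löffler [7] obtained exponents independent of the ambient dimension when *all* bounded faces of a polyhedron have small dimension. Their parameter is the number of inequalities, and their hypothesis excludes problems in which low-dimensional maximal faces occur alongside high-dimensional ones.

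The purpose of this paper is to answer the question asymptotically for all $1\le d<k$. Let $\mu_d(n,k)$ be the largest possible number of $d$-dimensional maximal efficient faces, and put

$$m:=\lceil d/2\rceil,\qquad \gamma:=\binom{\lfloor k/2\rfloor+m}{2m}+\binom{\lceil k/2\rceil+m-1}{2m}.$$

For $k>2m$, the number $\gamma$ counts the facets of the cyclic polytope generated by $k$ points in dimension $k-2m$. The main results, Theorems 3.4 and 4.1, show that

$$\mu_d(n,k)=\begin{cases}\dbinom nm+O(n^{m-1}), & d \text{ odd},\\[2mm] \gamma\dbinom nm+O(n^{m-\eta}), & d\text{ even},\end{cases}$$

where $\eta=\eta(k,m)>0$, and $\eta=1$ if $m=1$. With eight objectives, for example, the Upper Bound Theorem allows orders $n^3$, $n^4$ and $n^4$ for $d=2,3,4$. The true maxima are asymptotic to $16n$, $n^2/2$ and $10n^2$. Corollary 3.5 gives corresponding bounds for the rows of $H$ and for the face numbers of a low-dimensional efficient set.

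Several ingredients are classical. Counting by means of an oriented graph goes back to McMullen [13]; we use Seidel's form of the argument [14], and Herrmann and Joswig [11] apply such orientations to bounded faces. Describing an efficient set through subproblems with few objectives is an idea found in Ward [15] and in Ehrgott and Nickel [6]. The main new step is Lemma 3.2, which limits the subproblems in which a typical set of $m$ extreme points can be simultaneously optimal. It lets us apply the Upper Bound Theorem to a polytope whose facets correspond to the $k$ objectives, and this produces $\gamma$.

Section 2 reduces the problem to general position. Section 3 proves the upper bounds, and Section 4 constructs programs attaining them. Section 5 contains a summary and open questions.

## 2. Reduction to general position

We first fix notation. For a finite nonempty set $V\subseteq\mathbb R^k$ let $P(V):=\operatorname{conv}(V)+\mathbb R^k_+$. Under our assumption, $\tilde Y=P(V)$ with $V$ the set of efficient extreme points of $Y$. The efficient faces of $P(V)$ are the faces on which some strictly positive weight vector is minimized. An efficient face is *maximal* if no other efficient face contains it.

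Let $\mathbf 1$ be the all-ones vector and $[k]:=\{1,\dots,k\}$. Put

$$\Delta:=\{w\ge0:\mathbf 1\cdot w=1\},\qquad \Delta_S:=\{w\in\Delta:\operatorname{supp}w\subseteq S\}\quad(S\subseteq[k]).$$

For $w\in\Delta$, let $\sigma(w)=\sigma_V(w)$ be the set of points of $V$ minimizing $w\cdot v$. For nonempty $\rho\subseteq V$ define

$$N(\rho):=\{w\in\Delta:\rho\subseteq\sigma(w)\},\qquad N_S(\rho):=N(\rho)\cap\Delta_S,$$

$$L(\rho):=\{w\in\Delta: w\cdot v \text{ is constant for } v\in\rho\}.$$

Let $\mathcal K(V)$ be the family of nonempty sets $\rho$ with $N(\rho)\neq\emptyset$.

We use the $k$-dimensional polyhedron

$$W(V):=\{(w,z):w\in\Delta,\ z\le w\cdot v\text{ for all }v\in V\}.$$

By polarity, its vertices $(w,z)$ are exactly the normalized facet inequalities $w\cdot y\ge z$ of $P(V)$, that is, the rows of $Hy\ge g$ (see [9,12]). We identify $w\in\Delta$ with $(w,\min_v w\cdot v)$. Then each nonempty $N_S(\rho)$ is a bounded face of $W(V)$. Exactly $|\sigma(w)|+k-|\operatorname{supp}w|$ inequalities are active at $w$, so

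$$|\operatorname{supp}w|\le|\sigma(w)|\quad\text{for every vertex } w \text{ of } W(V).\tag{1}$$

Call $V$ *generic* if, for every nonempty $S\subseteq[k]$, any $|S|+1$ or fewer points of $V$ have affinely independent projections to $\mathbb R^S$. Generic sets are dense, and their subsets are generic.

We need the following dual form of the Upper Bound Theorem [13]: a polytope of dimension $k-2m$ with at most $k$ facets has at most $\gamma$ vertices. Equality holds for a point if $k-2m=0$, for a segment if $k-2m=1$, and otherwise for the dual of a cyclic polytope with $k$ vertices.

**Lemma 2.1.** *Let $V$ be generic.*

(a) *A weight $w$ is a vertex of $W(V)$ if, and only if, $|\sigma(w)|=|\operatorname{supp}w|$. Exactly $k$ inequalities are active at each vertex.*

(b) *The efficient faces of $P(V)$ are the simplices $\operatorname{conv}(\rho)$, $\rho\in\mathcal K(V)$.*

(c) *If $\tau\subseteq V$ and $|\tau|=2m$, then $L(\tau)$ meets $\Delta_S$ for at most $\gamma$ sets $S$ of size $2m$, and for at most $(k-2m)\gamma/2$ sets $S$ of size $2m+1$.*

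**Proof.** If $w\in L(\tau)$, the projection of $\tau$ to $\mathbb R^{\operatorname{supp}w}$ lies in a hyperplane. Hence, for every nonempty $\tau\subseteq V$,

$$|\tau|\le|\operatorname{supp}w|\quad\text{for all }w\in L(\tau).\tag{2}$$

(a): By (2), at most $k$ inequalities are active at any point. A vertex therefore has exactly $k$. Conversely, a point with $k$ active inequalities has the same active set as any vertex of the smallest face containing it, and so equals that vertex.

(b): Every efficient face is $\operatorname{conv}\sigma(w)$ for some $w>0$. It is a simplex because $|\sigma(w)|\le k$. Conversely, let $\rho\in\mathcal K(V)$ and take a vertex of $N(\rho)$. The $k$ inequalities active there are independent, so at some nearby point exactly those indexed by $\rho$ are active. This point is a positive weight $w$ with $\sigma(w)=\rho$.

(c): The set $L(\tau)$ is defined by $w\ge0$ and $2m$ equations. If it is nonempty, (2) says that this standard-form system is nondegenerate. Thus $L(\tau)$ is a simple polytope of dimension $k-2m$ with at most $k$ facets. The sets $S$ in question correspond to its vertices and edges, respectively. There are at most $\gamma$ vertices, each lying on $k-2m$ edges. □

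An arbitrary perturbation can raise the dimension of a maximal efficient face. The next result shows that a suitable one does not.

**Proposition 2.2.** *Let $V$ be the set of extreme points of $P(V)$. There is a generic set $V'$ with $|V'|=|V|$ such that:*

(a) *for every $j$, $P(V')$ has at least as many efficient $j$-faces as $P(V)$, and at least as many maximal efficient $j$-faces;*

(b) *the efficient set of $P(V')$ has dimension at most that of $P(V)$;*

(c) *for every $s$, $W(V')$ has at least as many vertices with support of size at most $s$ as $W(V)$.*

**Proof.** We make three arbitrarily small changes, keeping the labels of the points. By compactness of $\Delta$, a sufficiently small perturbation adds no member to $\mathcal K$.

First, let $A:=(1-k\delta)I+\delta\mathbf 1\mathbf 1^{\mathrm T}$ with $\delta>0$ small. For $w\in\Delta$ we have $w\cdot Av=Aw\cdot v$, and $Aw$ is a positive element of $\Delta$. For small $\delta$, each efficient face of $P(V)$ is exposed by some $Aw$ with $w>0$. Hence $A$ maps the efficient faces of $P(V)$ bijectively to those of $P(AV)$. Replacing $V$ by $AV$, we may assume that $\operatorname{conv}\sigma(w)$ is an efficient face for *every* $w\in\Delta$.

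Second, choose numbers $t_v$, $v\in V$, that do not agree with an affine function on any affinely dependent subset of $V$. Let

$$V_\varepsilon:=\{v+\varepsilon t_v\mathbf 1:v\in V\}$$

with $\varepsilon>0$ small. Every member of $\mathcal K(V_\varepsilon)$, viewed as a subset of $V$, lies in an efficient face of $P(V)$. It is also affinely independent, since $w\cdot v+\varepsilon t_v$ is constant on it for some $w$.

Let $F$ be an efficient $j$-face of $P(V)$, exposed by a positive $w_F\in\Delta$. A lower facet of the lifted points $(v,t_v)$, $v\in V\cap F$, gives an affine function with $a\cdot v+b\le t_v$ on $V\cap F$, with equality exactly on an affine basis $\tau_F$ of $\operatorname{aff}F$. Subtracting a multiple of $w_F$ from $a$ and adjusting $b$, we may assume $\mathbf 1\cdot a=0$. For small $\varepsilon$ the weight $w:=w_F-\varepsilon a$ is positive, and

$$w\cdot(v+\varepsilon t_v\mathbf 1)=w_F\cdot v+\varepsilon(t_v-a\cdot v)$$

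is minimized exactly on $\tau_F$. Thus $\tau_F\in\mathcal K(V_\varepsilon)$, and distinct faces give distinct sets $\tau_F$.

Suppose that $F$ is maximal and $\tau_F\subseteq\rho\in\mathcal K(V_\varepsilon)$. An efficient face of $P(V)$ containing $\rho$ contains $F$, and so equals $F$. Affine independence then gives $\rho=\tau_F$. Hence $\tau_F$ is maximal in $\mathcal K(V_\varepsilon)$.

Third, take $V'$ generic and very close to $V_\varepsilon$, so that $\mathcal K(V')\subseteq\mathcal K(V_\varepsilon)$. For small $\varepsilon$ the set $\tau_F$ is still affinely independent in $V_\varepsilon$. The vector $\mathbf 1$ is not in the span of its differences, because the weight $w$ above annihilates them. The $j+1$ equations defining $L(\tau_F)$ are therefore independent, and after the perturbation they have a solution near $w$. The strict inequalities at $w$ persist, so $\tau_F\in\mathcal K(V')$. With Lemma 2.1(b), this proves (a) and (b).

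For (c), a vertex of the original $W(V)$ with support $S$ is the unique maximizer on $\Delta_S$ of $\min_v w\cdot v-c\cdot w$ for some $c$. If $V'$ is close enough to the original $V$, every maximizer of the corresponding function for $V'$ is near that vertex. One of these maximizers is a vertex of $W(V')$. Distinct vertices give distinct nearby vertices. □

## 3. Counting maximal efficient faces in objective space

Fix $1\le d<k$, and let $m$ and $\gamma$ be as in Section 1. Until Theorem 3.4, $V$ is a generic set of $n$ points and "vertex" means a vertex of $W(V)$. The *order* of a vertex $w$ is $|\sigma(w)|=|\operatorname{supp}w|$. The vertices of order one are the $k$ unit vectors.

Choose a linear function $\varphi$ of $w$ taking distinct values at the vertices. At a vertex $w$ of order at least two, relaxing any one of the $k$ active inequalities gives a bounded edge. Split $\sigma(w)$ into $R^-(w)$ and $R^+(w)$ according as $\varphi$ decreases or increases along the edge obtained by relaxing $z\le w\cdot v$. For order one, put $R^-(w):=\sigma(w)$ and $R^+(w):=\emptyset$.

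Call a vertex $w$ *balanced* if $|R^-(w)|\ge m$ and $|R^+(w)|\ge m$. Call it *low* if it minimizes $\varphi$ on $N(\sigma(w))$. The first lemma adapts the counting argument of [13,14].

**Lemma 3.1.** (a) *Let $w$ be a vertex of order at least two with support $S$. Then $R^-(w)$ and $R^+(w)$ are nonempty. Moreover, $w$ is the unique minimizer of $\varphi$ on $N_S(R^-(w))$ and the unique maximizer on $N_S(R^+(w))$.*

(b) *All but $O(n^{m-1})$ vertices are balanced.*

(c) *For each $\rho\in\mathcal K(V)$ there is exactly one low vertex $w$ with $R^-(w)\subseteq\rho\subseteq\sigma(w)$. In particular, distinct low vertices have distinct sets $R^-(w)$.*

**Proof.** A vertex minimizes $\varphi$ on a face exactly when $\varphi$ increases along all edges of that face leaving the vertex. The analogous statement holds for maximizers.

(a): The function $\varphi$ is not constant on $\Delta_S$, and $w$ is in the relative interior of $\Delta_S$. So $w$ is neither a minimizer nor a maximizer on the face of $W(V)$ over $\Delta_S$. The edges of that face at $w$ are those indexed by $\sigma(w)$, and hence both sets are nonempty. The edges of $N_S(R^-(w))$ at $w$ are those indexed by $R^+(w)$, and vice versa. This proves the rest.

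(b): By (a), an unbalanced vertex of order at least two is determined by its support, a sign, and a subset of $V$ with fewer than $m$ elements.

(c): The unique minimizer of $\varphi$ on $N(\rho)$ is a vertex $w$ with $\rho\subseteq\sigma(w)$. At any vertex with this inclusion, the edges of $N(\rho)$ are those of $N(\sigma(w))$ together with those indexed by $\sigma(w)\setminus\rho$. The vertex is therefore the minimizer if, and only if, it is low and $R^-(w)\subseteq\rho$. □

Lemma 3.1 will suffice for odd $d$. For even $d$ we must know for how many sets $S$ a typical $N_S(\rho)$ is nonempty.

Given disjoint sets $U_1,\dots,U_m$, the *profile* of a subset $B$ of their union is $(|B\cap U_1|,\dots,|B\cap U_m|)$. A *transversal* is a subset with profile $(1,\dots,1)$. We use two known results.

*Product Ramsey theorem* [10, Section 5.1]. Fix a profile, a number of colors and an integer $a$. If the sets $U_i$ are sufficiently large, then for every coloring of the subsets with that profile there are $a$-element sets $U_i'\subseteq U_i$ in whose union all such subsets have the same color.

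*Erdős's theorem* [8]. Fix $m$ and $t$. If a family of $m$-subsets of an $n$-set does not contain all transversals of any $m$ disjoint $t$-sets, then it has at most a constant times $n^{m-1/t^{m-1}}$ members.

**Lemma 3.2.** *There is an integer $t=t(k,m)$ with the following property. Let $U_1,\dots,U_m$ be disjoint $t$-subsets of $V$, and let $\mathcal S$ be a family of subsets of $[k]$. Suppose that $N_S(\rho)\ne\emptyset$ for every transversal $\rho$ and every $S\in\mathcal S$. Then there is a single set $\tau\subseteq V$ with $|\tau|=2m$ such that $L(\tau)\cap\Delta_S\neq\emptyset$ for all $S\in\mathcal S$.*

**Proof.** Order the union of the $U_i$ so that $U_1<\dots<U_m$. Color each subset $B=\{b_1<\dots<b_q\}$, $1\le q\le k+1$, by the set of all pairs

$$\bigl(\operatorname{supp}w,\ \{j:b_j\in\sigma_B(w)\}\bigr),\qquad w\in\Delta.$$

The number of colors is bounded in terms of $k$. Apply the product Ramsey theorem to each profile in turn. If $t$ is large, we can shrink every $U_i$ to five elements so that the color of a subset depends only on its profile.

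Let $U$ be the union of these five-element sets. Deleting points only enlarges the sets $N_S(\rho)$, so the hypothesis holds with $U$ in place of $V$. From now on we work in $W(U)$. Let $\tau\subseteq U$ be any set with profile $(2,\dots,2)$.

Fix $S\in\mathcal S$. Let $\rho$ be the transversal of middle elements, and let $w$ be a vertex of $N_S(\rho)$. Put $T:=\operatorname{supp}w\subseteq S$ and $\sigma:=\sigma_U(w)$, so that $|\sigma|=|T|\le k$. We claim that

$$|\sigma\cap U_i|\ge2\quad\text{for every } i.\tag{3}$$

Suppose instead that $U_i=\{u_1<\dots<u_5\}$ and $\sigma\cap U_i=\{u_3\}$. Let $u\in\{u_2,u_4\}$ and $\sigma':=(\sigma\setminus\{u_3\})\cup\{u\}$. Since $\sigma$ and $\sigma'$ have the same color, there is a weight $w'\in L(\sigma')$ with support $T$. It is unique, because the projection of $\sigma'$ spans a hyperplane of $\mathbb R^T$.

For $p\in U\setminus\sigma'$ define

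$$\bar p:=\begin{cases}p,&p\notin U_i,\\ u_1,&p\in U_i,\ p<u,\\ u_5,&p\in U_i,\ p>u.\end{cases}$$

The sets $\sigma\cup\{\bar p\}$ and $\sigma'\cup\{p\}$ have the same profile, and $\bar p$ and $p$ occupy the same position in them. In the first set, the minimizers of $w$ are exactly $\sigma$. Hence some weight with support $T$ has exactly $\sigma'$ as its minimizers in the second set. By uniqueness this weight is $w'$.

As $p$ was arbitrary, $\sigma_U(w')=\sigma'$, and $w'$ is a vertex by Lemma 2.1(a). The choices $u_2,u_3,u_4$ thus give three distinct vertices of $W(U)$. At all three, the $k-1$ independent inequalities indexed by $\sigma\setminus\{u_3\}$ and $[k]\setminus T$ are active. The three vertices therefore lie on one edge, which is impossible. This proves (3).

By (3), $\sigma$ contains a set $\tau'$ with profile $(2,\dots,2)$, and $w\in L(\tau')$. Since $\tau$ has the same color as $\tau'$, the set $L(\tau)$ contains a weight with support $T\subseteq S$. □

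From now on put $\eta:=1/t^{m-1}$, with $t$ as in Lemma 3.2.

**Proposition 3.3.** (a) *The number of vertices of order at most $2m$ is at most*

$$\gamma\binom nm+O(n^{m-\eta}).$$

(b) *If $k\ge 2m+1$, the number of vertices of order at most $2m+1$ is at most*

$$(k-2m)\,\gamma\binom nm+O(n^{m-\eta}).$$

**Proof.** For an $m$-subset $\rho$ of $V$, let $\mathcal S(\rho):=\{S:N_S(\rho)\neq\emptyset\}$. Call $\rho$ *exceptional* if there is no $2m$-subset $\tau$ of $V$ such that $L(\tau)$ meets $\Delta_S$ for all $S\in\mathcal S(\rho)$.

By Lemma 3.2, the exceptional sets with a given value of $\mathcal S(\rho)$ cannot include all transversals of $m$ disjoint $t$-sets. There are at most $2^{2^k}$ such values. By Erdős's theorem, only $O(n^{m-\eta})$ sets are exceptional.

Let $I_s$ be the number of pairs $(\rho,S)$ with $|\rho|=m$, $|S|=s$ and $N_S(\rho)\ne\emptyset$. Applying Lemma 2.1(c) for each nonexceptional $\rho$ gives

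$$I_{2m}\le\gamma\binom nm+O(n^{m-\eta}),\qquad 2I_{2m+1}\le(k-2m)\gamma\binom nm+O(n^{m-\eta}).$$

By Lemma 3.1(b), it remains to count balanced vertices.

(a): A balanced vertex $w$ of order at most $2m$ has order $2m$ and $|R^-(w)|=m$. It is determined by the pair $(R^-(w),\operatorname{supp}w)$. There are at most $I_{2m}$ such vertices.

(b): We show that every balanced vertex $w$ of order at most $2m+1$ minimizes or maximizes $\varphi$ on some $N_S(\rho)$ with $|\rho|=m$ and $|S|=2m+1$. Their number is then at most $2I_{2m+1}$.

If $w$ has order $2m+1$, one of the sets $R^\pm(w)$ has size $m$, and Lemma 3.1(a) applies. If $w$ has order $2m$, both have size $m$. Choose $i\notin\operatorname{supp}w$ and put $S:=\operatorname{supp}w\cup\{i\}$. If $\varphi$ increases along the edge obtained by relaxing $w_i\ge0$, then $w$ minimizes $\varphi$ on $N_S(R^-(w))$. Otherwise $w$ maximizes $\varphi$ on $N_S(R^+(w))$. □

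We can now prove the main upper bound.

**Theorem 3.4.** *Let (MOLP) have $k$ objectives, each bounded below, and let $Y$ have $n$ efficient extreme points. Let $1\le d<k$, and let $M_d$ be the number of $d$-dimensional maximal efficient faces of $Y$.*

(a) *If $d$ is odd, then $M_d\le\binom nm+O(n^{m-1})$.*

(b) *If $d$ is even, then $M_d\le\gamma\binom nm+O(n^{m-\eta})$.*

(c) *In either case, and for every $n$,*

$$M_d\le\frac{2}{d+1}\binom kd\sum_{r=1}^m\binom nr .$$

**Proof.** By Proposition 2.2 and Lemma 2.1(b), it suffices to count the maximal members $\sigma$ of $\mathcal K(V)$ with $|\sigma|=d+1$, where $V$ is generic. For such a set, maximality gives $\sigma(w)=\sigma$ throughout $N(\sigma)$. The polytopes $N(\sigma)$ are therefore pairwise disjoint, and all their vertices have order $d+1$. Each has dimension $k-d-1$, and so has at least $k-d$ vertices.

(a): Each $N(\sigma)$ contains a low vertex $w$, of order $d+1=2m$. If $w$ is balanced, then $|R^-(w)|=m$. By Lemma 3.1(c) there are at most $\binom nm$ such low vertices, and Lemma 3.1(b) accounts for the others.

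(b): Here $d=2m$. Divide the bound of Proposition 3.3(b) by $k-d$.

(c): For a vertex of order $d+1$, one of the sets $R^\pm(w)$ has at most $m$ elements. By Lemma 3.1(a) there are at most $2\binom{k}{d+1}\sum_{r=1}^m\binom nr$ such vertices. Divide by $k-d$. □

Theorem 3.4 places no restriction on the other faces of $Y$. If the whole efficient set has small dimension, more can be said. Below, $\binom mq=0$ unless $0\le q\le m$.

**Corollary 3.5.** *Under the hypotheses of Theorem 3.4, let $Hy\ge g$ be an irredundant system for $\tilde Y$. Put $(\lambda,\theta):=(\gamma,0)$ if $d$ is odd, and $(\lambda,\theta):=((k-d)\gamma,\gamma)$ if $d$ is even.*

(a) *At most $\lambda\binom nm+O(n^{m-\eta})$ rows of $H$ have $d+1$ or fewer nonzero entries.*

(b) *If the efficient set of $Y$ has dimension at most $d$, then $H$ has at most $\lambda\binom nm+O(n^{m-\eta})$ rows in all. Moreover, for $0\le j\le d$, the number of efficient $j$-faces is at most*

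$$\left[\binom{m}{j+1-m}+\theta\binom{m}{j-m}\right]\binom nm+O(n^{m-\eta}).$$

**Proof.** By Proposition 2.2 we may assume that $V$ is generic. Part (a) is then Proposition 3.3. In part (b) every vertex has order at most $d+1$, so the bound on the rows follows from (a).

Let $\alpha$, $\beta$ and $\beta'$ count the low vertices with $(|R^-|,|R^+|)$ equal to $(m,m)$, $(m,m+1)$ and $(m+1,m)$, respectively. These are all the balanced low vertices. By Lemma 3.1(b) and (c), the number of efficient $j$-faces is, up to $O(n^{m-1})$,

$$\alpha\binom m{j+1-m}+\beta\binom{m+1}{j+1-m}+\beta'\binom m{j-m}
=(\alpha+\beta)\binom m{j+1-m}+(\beta+\beta')\binom m{j-m}.$$

Lemma 3.1(c) gives $\alpha+\beta\le\binom nm$. If $d$ is odd, then $\beta=\beta'=0$. If $d$ is even, the vertices counted by $\beta+\beta'$ give distinct efficient $d$-faces. These are maximal, so Theorem 3.4(b) applies. □

## 4. Extremal multiple objective linear programs

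In this section we show that the bounds are attained asymptotically. For odd $d$ we embed a cyclic polytope so that the weight set of each of its lower facets has $\gamma$ vertices. For even $d$ we add $\gamma$ further points, each of which cuts one vertex off all these weight sets at once.

**Theorem 4.1.** *Let $1\le d<k$ and $n\ge2m+\gamma$. There is a $k$-objective linear program with bounded feasible set such that $Y$ has exactly $n$ efficient extreme points, the efficient set of $Y$ has dimension $d$, and*

$$M_d\ \ge\ \binom{n-m}{m}\quad(d\text{ odd}),\qquad M_d\ \ge\ \gamma\binom{n-\gamma-m}{m}\quad(d\text{ even}).$$

*For this program, each quantity bounded in Corollary 3.5 is at least the stated multiple of $\binom nm$ minus $O(n^{m-1})$.*

**Proof.** It suffices to construct $V$. One may then take $X$ to be the standard simplex in $\mathbb R^n$, and $C$ the matrix whose columns are the points of $V$.

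*The weight polytope.* We first find a $(2m-1)\times k$ matrix $G$ such that

$$Q:=\{w\in\Delta:Gw=0\}$$

has $\gamma$ vertices, contains a positive vector, and has no point with fewer than $2m$ positive coordinates. If $k=2m$, let $Q$ be the barycenter of $\Delta$.

Otherwise take a simple polytope of dimension $k-2m$ with $\gamma$ vertices, described by $k$ inequalities of which exactly $k-2m$ are active at each vertex. A dual cyclic polytope will do, or a segment with additional inequalities that are never active. Since the polytope is bounded, the inequalities can be scaled so that their slacks sum to one. The slack map identifies the polytope with a set $Q$ of the required form. In both cases the rows of $G$ and the vector $\mathbf 1$ are linearly independent.

*The base points.* Let $n_0:=n$ if $d$ is odd and $n_0:=n-\gamma$ if $d$ is even. Put $c(u):=(u,u^2,\dots,u^{2m-1})-c_0$, where $c_0$ is chosen so that $c(1),\dots,c(n_0)$ have mean zero. For small $\varepsilon>0$ define

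$$v_u:=G^{\mathrm T}c(u)+\varepsilon u^{2m}\mathbf 1,\qquad u=1,\dots,n_0 .$$

These points are an injective affine image of points on the moment curve in $\mathbb R^{2m}$, so any $2m$ of them are affinely independent. For $w\in\Delta$,

$$w\cdot v_u=Gw\cdot c(u)+\varepsilon u^{2m}\tag{4}$$

is a polynomial of degree $2m$ in $u$. Hence at most $2m$ base points tie at any weight.

Let $\mathcal T$ be the family of unions of $m$ disjoint pairs $\{u,u+1\}\subseteq\{1,\dots,n_0\}$. It has $\binom{n_0-m}{m}$ members, and they cover $\{1,\dots,n_0\}$. We identify indices with base points. For $\tau\in\mathcal T$ write

$$\prod_{i\in\tau}(u-i)=u^{2m}+a_\tau\cdot c(u)+b_\tau .$$

This polynomial is nonnegative at the integers and vanishes exactly on $\tau$. By (4),

$$Q_\tau:=L(\tau)=\{w\in\Delta:Gw=\varepsilon a_\tau\}.$$

For $w\in Q_\tau$, the minimum of $w\cdot v_u$ is $-\varepsilon b_\tau$ and is attained exactly on $\tau$.

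The system defining $Q$ is nondegenerate, so for small $\varepsilon$ every $Q_\tau$ has the same feasible bases as $Q$. Thus $Q_\tau$ has dimension $k-2m$, its relative interior consists of positive vectors, and for each vertex $x$ of $Q$ it has one vertex $x_\tau$ with the same support.

*Odd $d$.* Let $V$ consist of the base points. Each $\tau\in\mathcal T$ spans an efficient simplex of dimension $2m-1=d$. No efficient face has larger dimension, so these faces are maximal. Every base point is an extreme point of one of them. The disjoint faces $N(\tau)=Q_\tau$ supply $\gamma|\mathcal T|$ vertices of $W(V)$.

*Even $d$.* Now $k>2m$, so $\gamma\ge2$. For each vertex $x$ of $Q$, add to the base points the point

$$p_x:=\sum_{i\notin\operatorname{supp}x}e_i-\delta\mathbf 1,$$

where $e_i$ is the $i$-th unit vector and $\delta>0$. Put

$$\ell_x(w):=\sum_{i\notin\operatorname{supp}x}w_i,\qquad D_x:=\{w\in\Delta:w\cdot p_x\le\min_u w\cdot v_u\}.$$

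The origin is interior to the convex hull of the points $c(u)$. So there is $\kappa>0$ with $\min_u a\cdot c(u)\le-\kappa\|a\|$ for all $a$. By (4), every $w\in D_x$ satisfies

$$\ell_x(w)+\kappa\|Gw\|\le\delta+\varepsilon n_0^{2m}.$$

The left side is continuous and nonnegative on $\Delta$, and vanishes only at $x$. Hence the sets $D_x$ are pairwise disjoint whenever $\delta$ and $\varepsilon$ are sufficiently small. Fix such a $\delta$, and take $\varepsilon$ small enough that also $\varepsilon|b_\tau|<\delta$ for all $\tau$. Every $\sigma(w)$ then contains at most one added point, and so $|\sigma(w)|\le2m+1$.

Fix $\tau$ and $x$. On $Q_\tau$ consider the affine function

$$f(w):=w\cdot p_x-\min_u w\cdot v_u=\ell_x(w)-\delta+\varepsilon b_\tau .$$

It is negative at $x_\tau$, so $x_\tau\in D_x$. Likewise $x'_\tau\in D_{x'}$ for any other vertex $x'$ of $Q$, and disjointness gives $f(x'_\tau)>0$. The zero set of $f$ therefore meets the relative interior of $Q_\tau$ and has dimension $k-2m-1$. This zero set is $N(\tau\cup\{p_x\})$, and $\sigma(w)=\tau\cup\{p_x\}$ throughout it.

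Since $f$ is not identically zero, $p_x\notin\operatorname{aff}\tau$. Thus $\tau\cup\{p_x\}$ spans an efficient simplex of dimension $2m=d$. We obtain $\gamma|\mathcal T|$ such faces, and all are maximal because no efficient face has larger dimension. Each of the $n$ points is an extreme point of one of them. Their weight sets are disjoint and supply at least $(k-d)\gamma|\mathcal T|$ vertices of $W(V)$.

*The remaining counts.* In both cases (1) shows that every row of $H$ has at most $d+1$ nonzero entries. The vertices just found therefore give the assertions about $H$.

For $0\le q\le m$, consider the subsets of $\{1,\dots,n_0-1\}$ made up of $m$ maximal runs of consecutive integers, $q$ of length two and the rest of length one. There are $\binom mq\binom nm-O(n^{m-1})$ of them. Each lies in a member of $\mathcal T$, and so spans an efficient face of dimension $m+q-1$. If $d$ is even, adjoining any of the $\gamma$ points $p_x$ gives an efficient face of dimension $m+q$. These are the face numbers in Corollary 3.5(b). □

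**Remarks 4.2.** (a) Maximality is essential in Theorem 3.4. In the construction for dimension $k-1$, all well-separated sets of at most $\lfloor k/2\rfloor$ base points span efficient faces. Thus for $d+1\le\lfloor k/2\rfloor$ there can be on the order of $n^{d+1}$ efficient $d$-faces.

(b) The rows of $H$ supported in $S$ are the rows for the subproblem retaining only the objectives in $S$. A single subproblem with $2m$ objectives can require about $\binom nm$ rows. Corollary 3.5(a) shows that all $\binom{k}{2m}$ of them together require at most about $\gamma\binom nm$. For fixed $m$, the ratio $\gamma/\binom{k}{2m}$ tends to $2^{1-2m}$ as $k\to\infty$.

The following small instance illustrates the even case.

**Example 4.3.** Let $k=4$ and $d=2$, so that $\gamma=4$. Take the base points

$$v_+=(12,12,-10,-10),\qquad v_0=0,\qquad v_-=(-10,-10,12,12).$$

For $i\in\{1,2\}$ and $j\in\{3,4\}$, add the point $p_{ij}$ with entries $-1$ in positions $i,j$ and $4$ elsewhere.

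If $p_{ij}\in\sigma(w)$, comparison with $v_0$ gives $w_i+w_j\ge4/5$. Comparison with $v_\pm$ gives $|w_1+w_2-w_3-w_4|\le2/11$, so every coordinate of $w$ is less than $3/5$. These conditions cannot hold for two different pairs $(i,j)$. At most two base points are optimal together, so $|\sigma(w)|\le3$.

The weight $(20,5,24,6)/55$ is minimized exactly on $\{v_0,v_+,p_{13}\}$. By symmetry, all eight triangles $\operatorname{conv}\{v_0,v_\pm,p_{ij}\}$ are maximal efficient faces. Each edge of the base path lies in four of them, in agreement with $\mu_2(n,4)=4n+O(1)$.

The last example shows that, for $d\ge2$, the asymptotic formulas require $k$ to be fixed.

**Example 4.4.** Let $1\le d<k$, and let $V$ consist of the origin and the points $y_i:=\mathbf 1-(d+\frac12)e_i$, $i\in[k]$. Thus $n=k+1$. If $y_i\in\sigma(w)$, then $w_i\ge1/(d+\frac12)$, which can hold for at most $d$ indices. Give any $d$ chosen indices exactly this weight, and spread the remaining weight evenly. The resulting positive weight exposes the simplex spanned by the origin and the chosen points. Hence there are $\binom{n-1}{d}$ maximal efficient faces of dimension $d$.

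## 5. Summary and conclusion

For a fixed number $k$ of objectives, each bounded below, the largest number of $d$-dimensional maximal efficient faces has been determined asymptotically in the number $n$ of efficient extreme points, for every $1\le d<k$. It is asymptotic to $\binom n{\lceil d/2\rceil}$ for odd $d$ and to $\gamma\binom n{d/2}$ for even $d$. Thus the low-dimensional maximal faces left aside in [4] are governed by their own dimension. The number of objectives never affects the exponent, and it affects the leading constant only when $d$ is even.

Three questions remain open. The results are asymptotic, and we have not determined $\mu_d(n,k)$ exactly. For even $d\ge4$ the exponent $\eta$ comes from a Ramsey argument and is very small; we do not know whether the error term is $O(n^{m-1})$, as it is for odd $d$ and for $d=2$. Finally, programs whose objective sets have efficient extreme rays are not covered here.

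## References

[1] Armand, P., "Finding all maximal efficient faces in multiobjective linear programming", *Mathematical Programming* 61 (1993) 357–375.

[2] Bökler, F., and Mutzel, P., "Output-sensitive algorithms for enumerating the extreme nondominated points of multiobjective combinatorial optimization problems", in: *Algorithms – ESA 2015*, Lecture Notes in Computer Science 9294, Springer, Berlin, 2015, 288–299.

[3] Burton, B.A., and Ozlen, M., "Projective geometry and the outer approximation algorithm for multiobjective linear programming", arXiv:1006.3085, 2010.

[4] Dauer, J.P., and Gallagher, R.J., "A combined constraint-space, objective-space approach for determining high-dimensional maximal efficient faces of multiple objective linear programs", *European Journal of Operational Research* 88 (1996) 368–381.

[5] Ecker, J.G., Hegner, N.S., and Kouada, I.A., "Generating all maximal efficient faces for multiple objective linear programs", *Journal of Optimization Theory and Applications* 30 (1980) 353–381.

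[6] Ehrgott, M., and Nickel, S., "On the number of criteria needed to decide Pareto optimality", *Mathematical Methods of Operations Research* 55 (2002) 329–345.

[7] Eppstein, D., and Löffler, M., "Bounds on the complexity of halfspace intersections when the bounded faces have small dimension", *Discrete & Computational Geometry* 50 (2013) 1–21.

[8] Erdős, P., "On extremal problems of graphs and generalized graphs", *Israel Journal of Mathematics* 2 (1964) 183–190.

[9] Gallagher, R.J., and Saleh, O.A., "A representation of an efficiency equivalent polyhedron for the objective set of a multiple objective linear program", *European Journal of Operational Research* 80 (1995) 204–212.

[10] Graham, R.L., Rothschild, B.L., and Spencer, J.H., *Ramsey Theory*, 2nd ed., Wiley, New York, 1990.

[11] Herrmann, S., and Joswig, M., "Bounds on the $f$-vectors of tight spans", *Contributions to Discrete Mathematics* 2 (2007) 161–184.

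[12] Heyde, F., and Löhne, A., "Geometric duality in multiple objective linear programming", *SIAM Journal on Optimization* 19 (2008) 836–845.

[13] McMullen, P., "The maximum numbers of faces of a convex polytope", *Mathematika* 17 (1970) 179–184.

[14] Seidel, R., "The upper bound theorem for polytopes: an easy proof of its asymptotic version", *Computational Geometry* 5 (1995) 115–116.

[15] Ward, J., "Structure of efficient sets for convex objectives", *Mathematics of Operations Research* 14 (1989) 249–257.
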